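# How Much Pruning Do Factorized Information Criteria Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorized asymptotic Bayesian inference (FAB) selects a mixture model by maximizing a lower bound of the factorized information criterion (FIC). For Gaussian mixtures and polynomial curve mixtures both quantities are unbounded, and FAB keeps them finite by discarding components whose size is below a threshold $\delta$. This paper determines how large $\delta=N^\beta$ must be for the selected model to be correct. Each criterion has a sharp critical exponent, and the two exponents differ. For $D$-dimensional Gaussian mixtures they are $(2D-1)/(4D-1)$ for FIC and $(4D-2)/(D^2+11D)$ for its lower bound. For mixtures of curves of degree at most $S$ they are $(2S+1)/(4S+3)$ and $(2S+1)/(5S+6)$. Above its exponent, a criterion recovers the number and the degrees of the components, with no bounds on the parameters. Below it, the criterion selects the largest number of components allowed. There is therefore a range of thresholds in which the variational bound is consistent and the criterion that it approximates is not.

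## 1 Introduction

A mixture component with a free covariance matrix can collapse onto a few observations. The likelihood is then unbounded, and it also has spurious local maxima [8]. Classical remedies constrain or penalize the covariances [7, 13]. A Bayesian remedy, which permits improper priors, is to require a minimum number of observations in each component [9, 21, 23].

Fujimaki and Morinaga [10] rely on a remedy of the last kind. Their criterion FIC charges $(\mathcal D_c/2)\log n_c$ for a component with $\mathcal D_c$ parameters and size $n_c$. Their algorithm FAB maximizes a variational lower bound $FIC_{LB}$ and deletes components with $n_c<\delta$. A footnote observes that this deletion prevents divergence in practice. A finite criterion need not be a correct one, however, and FIC gives a discount to exactly the small components that cause the trouble.

Existing theory does not say how large $\delta$ should be. Order consistency has been proved for penalized likelihoods [11, 18, 19] and for the variational evidence bound [22], whose maximizer has since been described in detail [20]. As far as we know, none of these analyses lets a covariance approach singularity as $N$ grows. Hayashi, Maeda and Fujimaki [15] rebuilt FIC with the Fisher determinant retained, but we know of no analysis of this question for either version.

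This paper answers the question for both model families used in [10], including the selection of component degrees. The answer involves a second dimension $H$, which counts the parameters of a hypersurface onto which a component can collapse.

**Likelihood of thin components.** A component of size $n$ can hide in the sampling noise of a layer of volume $n^2/N$. There are about $(N/n^2)^H$ distinguishable layers. We show that the best of them gains $H\log(N/n^2)$ in log-likelihood, to leading order, and that several redundant components gain nothing by cooperating.

**Two critical exponents.** For $\delta=N^\beta$, the critical values of $\beta$ are

$$\beta_{FIC}=\max\frac{2H-1}{4H-1},\qquad \beta_{LB}=\max\frac{2H-1}{4H+\mathcal D},\tag{1}$$

where the maxima run over the permitted component types (Theorems 5 and 7).

These results have the following consequences:

1. For $\beta_{LB}<\beta<\beta_{FIC}$, the lower bound selects the true model while FIC selects the largest order allowed.
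2. For $\beta<\beta_{LB}$, the true model is beaten by a fixed point of the FAB updates, which shrinkage cannot remove (Theorem 8).
3. The smallest exponents that work for all dimensions and degrees are $1/2$ for FIC and $2/5$ for its lower bound.

## 2 Preliminaries

An observation is $X=(T,Y)$, where $T$ is uniform on $[-1,1]$ and $Y\in\mathbb R^D$. Densities are taken with respect to $dt\,dy/2$. A component of degree $S$ has parameter $\phi=(m,\Sigma)$ and density $p(x|\phi)=\mathcal N(y;m(t),\Sigma)$, where $m$ is a polynomial of degree at most $S$ with values in $\mathbb R^D$. Put

$$\mathcal D_S=D(S+1)+\frac{D(D+1)}2,\qquad H_S=D+S,\qquad v(\phi)=(\det\Sigma)^{1/2}.$$

A model $M=(C,S_1,\dots,S_C)$, taken up to reordering, has $C\le C_{\max}$ and $S_c\le S_{\max}$. Its densities are $f_\theta=\sum_c\alpha_c\,p(\cdot|\phi_c)$. We write $p_c,\mathcal D_c,H_c,v_c$ for the quantities of component $c$. Gaussian mixture models (GMM) have $S_{\max}=0$, and polynomial curve mixtures (PCM) have $D=1$.

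We assume that $x_1,\dots,x_N$ are independent draws from $f^\star=f_{\theta^\star}$ in a candidate model $M^\star$ with $C^\star<C_{\max}$, distinct components, positive weights and minimal degrees (**A1**). The number of free parameters of $M^\star$ is $d^\star$. We also assume that $\delta=N^\beta$ with $0<\beta<1$ (**A2**).

We subtract $\sum_n\log f^\star(x_n)$ from all criteria, which affects no comparison, and put $\ell(\theta)=\sum_n\log(f_\theta/f^\star)(x_n)$. A hard assignment $z$ has sizes $n_c$ and a complete-data maximum likelihood estimate $\bar\theta$. Maximizing the functional in [10, (10)] over all distributions on assignments with sizes at least $\delta$ gives

$$FIC(M)=\log\sum_{z:\ \min_c n_c\ge\delta}\frac{p(x^N,z|\bar\theta)}{\prod_nf^\star(x_n)}\,N^{-(C-1)/2}\prod_cn_c^{-\mathcal D_c/2}.\tag{2}$$

The distribution is not required to factorize here, as is needed for the link with the marginal likelihood in [10, Lemma 1].

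A soft assignment $q=(q_{nc})$ has sizes $n_c=\sum_nq_{nc}$. The FAB objective [10, (11), with $\tilde q=q$] is

$$\mathcal G(q,\theta)=\sum_{n,c}q_{nc}\log\frac{\alpha_cp_c(x_n)}{q_{nc}f^\star(x_n)}-\frac{C-1}2\log N-\sum_c\frac{\mathcal D_c}2\log n_c,\tag{3}$$

and $FIC_{LB}(M)$ is its supremum subject to $\min_c n_c\ge\delta$. The first sum in (3) is at most $\ell(\theta)$, with equality at $q^\theta_{nc}=\alpha_cp_c(x_n)/f_\theta(x_n)$. For fixed $q$ it is maximized by the M-step estimate $\theta(q)$, which consists of $\alpha_c=n_c/N$ and weighted least-squares fits.

Throughout, $L=\log N$, $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$, and "w.h.p." means with probability tending to one. The letter $K$ denotes constants independent of $N$. We write $a\lesssim b$ for $a\le Kb$, and $a\lessapprox b$ for $a\le L^Kb$. We use four known facts.

**F1** [6]. Under a log-concave law, a nonzero polynomial $P$ of degree at most $d$ satisfies $\Pr\{|P|\le s(\mathbb EP^2)^{1/2}\}\le K_d\,s^{1/d}$.

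**F2** [5, Section 2.6]. Let $P,R\ge0$ be continuous semialgebraic functions on a closed semialgebraic set. If $P$ vanishes wherever $R$ does, then $P^K\le K(1+|\theta|)^KR$ for some $K$.

**F3** [14, 17]. The densities of a model have finite pseudo-dimension, because they are computed by boundedly many arithmetic operations and exponentials. A $[-1,1]$-valued class of pseudo-dimension at most $V$ contains an $s$-net of size at most $e(V+1)(4e/s)^V$ in $L^1$ of any probability measure.

**F4.** Nonzero polynomial multiples of distinct component densities are linearly independent. This is the usual independence of exponential polynomials, applied in $y$ for all but finitely many $t$.

A *matching* of $M$ assigns to each true component $j$ its own component $c$, with $S_c\ge S_j^\star$. Let $e(M)$ be the least value of $\sum_j(\mathcal D_c-\mathcal D_j^\star)$ over all matchings. Let $\eta$ collect the weights and parameters of the matched components, and let $f_\eta$ be their weighted sum. Suppose that the weights are bounded below and the component parameters tend to the true ones. Then first-order expansion and F4 give

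$$\|f_\eta-f_{\eta'}\|_1\asymp\|f_\eta-f_{\eta'}\|_2\asymp|\eta-\eta'|.\tag{4}$$

Finally, $K^{-1}e^{-K|y|^2}\le f^\star\le K$. Hence, for a sufficiently small constant $\rho>0$, every component with bounded $m$ and $\|\Sigma\|\le4D\rho^2$ satisfies

$$\sup\frac p{f^\star}\lesssim\frac1v,\qquad\int\frac{p^2}{f^\star}\asymp\int\frac{p^2}{f^{\star2}}\asymp\frac1v.\tag{5}$$

## 3 Likelihood of Thin Components

### 3.1 Localization

Fix a model. Let $\Theta_N$ be the set of $\theta$ with $\alpha_c\ge\delta/(2N)$ and $\|m_c\|,\|\Sigma_c\|,\|\Sigma_c^{-1}\|\le N^A$ for all $c$. Put

$$\varepsilon=L/\sqrt N,\qquad B_N=\{\theta\in\Theta_N:h(f_\theta,f^\star)\le\varepsilon\}.$$

**Lemma 1** *For a sufficiently large constant $A$, the following hold w.h.p.*

*(a) For every $q$ with sizes at least $\delta$, the estimate $\theta(q)$ lies in $\Theta_N$, even with $A-1$ in place of $A$.*

*(b) $\ell\le-L^2/5$ on $\Theta_N\setminus B_N$.*

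**Proof 1** (a) W.h.p. $\max_n|y_n|\le L$. Let $w_n=(1,t_n,\dots,t_n^{S_{\max}},y_n)\in\mathbb R^r$. The determinant of $r$ such vectors is a nonzero polynomial in the observations, and $f^\star$ is bounded by a multiple of a log-concave density. By F1 and a union bound, w.h.p. all these determinants exceed $N^{-K}$ in modulus.

The weights $q_{nc}/n_c$ are at most $1/r$, so they form an average of uniform distributions on $r$-subsets. Hence $\sum_n(q_{nc}/n_c)w_nw_n^T$ has eigenvalues in $[N^{-K},KL^2]$. The coefficients of $m_c$ solve normal equations formed from blocks of this matrix, and $\Sigma_c$ is a Schur complement in a principal submatrix. This proves (a).

(b) On the convex set $\Theta_N$, the maps $\ell$, $\log v_c$ and $\theta\mapsto\sqrt{f_\theta}\in L^2$ are Lipschitz with constant $N^K$. So there is a deterministic grid $\Gamma\subset\Theta_N$ of size at most $N^K$ that approximates all three within $1/N$.

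For fixed $\theta$, with $h=h(f_\theta,f^\star)$, we have $\mathbb Ee^{\ell/2}\le e^{-Nh^2/2}$. Therefore $\Pr\{\ell\ge-Nh^2/2\}\le e^{-Nh^2/4}$. A union bound over the grid points with $Nh^2\ge L^2/2$ proves (b). ∎

Part (b) of the next lemma turns a constraint on size into a constraint on volume. The point is that the other components cannot leave a hole for a thin component to fill.

**Lemma 2** *There is $\gamma\in(0,1)$ such that, for large $N$, every $\theta\in B_N$ has the following properties.*

*(a) $\|m_c\|+\|\Sigma_c\|^{1/2}\lesssim L$ for all $c$.*

*(b) $v_c\gtrapprox\min(1,N\alpha_c^2)$ for all $c$.*

*(c) There is a matching in which each matched component is within $N^{-\gamma}$ of its true component and has weight bounded below. Every other component has $\alpha_c\le N^{-\gamma}$ or is within $N^{-\gamma}$ of a true component.*

**Proof 2** If a set $E$ has probability at least $1/4$ under $p_c$, then $\sqrt{\alpha_c/4}\le(\int_Ef^\star)^{1/2}+\varepsilon$. Since $\alpha_c/\varepsilon^2\to\infty$, this gives

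$$\alpha_c\lesssim\int_Ef^\star.\tag{6}$$

(a) The set $\{|y|>L\}$ violates (6), so it has probability less than $1/4$ under $p_c$. This forces $\|\Sigma_c\|\lesssim L^2$ and $\Pr\{|m_c(T)|\le L\}\ge1/2$. F1 then bounds $m_c$.

(b) Apply (6) to the tube $(y-m_c(t))^T\Sigma_c^{-1}(y-m_c(t))\le2D$ to get $\alpha_c\lesssim v_c$. Thus $f_\theta$ is uniformly bounded, and $\|f_\theta-f^\star\|_2\lesssim\varepsilon$.

Let $\sigma_c^2$ be the least eigenvalue of $\Sigma_c$. For some $i\in\{1,\dots,C+1\}$, no $\sigma_c$ lies in $(L^{-2i-1},L^{-2i+1})$. Call a component *narrow* if $\sigma_c$ is below this interval and *wide* otherwise. The true components are wide. Let $\Pi$ be the Fourier projection, in the variable $y$, onto frequencies $|\xi|>L^{2i}$.

The squared modulus of the transform of a component is $e^{-\xi^T\Sigma\xi}$. A wide component therefore has $\|\Pi p\|_2^2\lessapprox e^{-L^2/2}$. For a narrow component, with $\xi\sim\mathcal N(0,(2\Sigma)^{-1})$,

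$$\frac{\|(1-\Pi)p\|_2^2}{\|p\|_2^2}=\Pr\{|\xi|\le L^{2i}\}\lesssim\sigma L^{2i}\le\frac1L.$$

Let $\mu$ be the largest value of $\|\alpha_cp_c\|_2$ among narrow components. By positivity their sum has norm at least $\mu$, and $1-\Pi$ retains only $o(\mu)$ of it. Hence

$$\varepsilon\gtrsim\|\Pi(f_\theta-f^\star)\|_2\ge\mu/2-1/N.$$

Since $\|p_c\|_2^2\asymp1/v_c$, narrow components satisfy $v_c\gtrsim N\alpha_c^2/L^2$. Wide components satisfy $v_c\ge\sigma_c^D\gtrapprox1$.

(c) Close the parameter space by allowing zero weights and singular covariances. Each moment of $X$, minus its true value, is a polynomial in $\theta$. By Hilbert's basis theorem, finitely many of these polynomials have the same common zeros as all of them. Let $R$ be the sum of their squares.

Our laws are determined by their moments, so $R(\theta)=0$ implies that $\theta$ represents $f^\star$. No singular component then has positive weight, and F4 shows that

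$$P(\theta)=\sum_c\alpha_c\min_j|\phi_c-\phi_j^\star|+\sum_j\min_c\big\{|\phi_c-\phi_j^\star|+(\alpha_j^\star/C-\alpha_c)_+\big\}$$

vanishes. On $B_N$, part (a) and the Cauchy–Schwarz inequality give $R\lessapprox1/N$. By F2, $P\le N^{-2\gamma}$ for some $\gamma\in(0,1)$, which implies (c). ∎

### 3.2 A Maximal Inequality

We need a tail bound for the likelihood ratio whose exponential rate is exactly one. Localizing a VC class through its envelope is an idea that goes back to Alexander [2]. Put $\Omega(F)=\int\min(F^2,|F|)f^\star$.

**Lemma 3** *Let $\mathcal F$ be a finite class of positive densities of pseudo-dimension at most $V$. Suppose that $|f/f^\star-1|\le F$ on $\mathcal F$, where $F>0$, and that $\Lambda\ge\max(2,N\Omega(F))$. Then, for $\omega\ge2$ and $s_1,s_2>0$,*

$$\Pr\Big\{\max_{f\in\mathcal F}\sum_n\log\frac f{f^\star}(x_n)\ge s_1+s_2\Big\}\le\Lambda^{K(V,\omega)}e^{-s_1}+|\mathcal F|\,e^{1-\omega s_2}.$$

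**Proof 3** Let $d\nu=\min(F^2,F)f^\star dx$. Apply F3 to the functions $(f/f^\star-1)/F$, whose pseudo-dimension is at most $V$. We obtain a subclass of size $O(s^{-V})$ in which each $f$ has a representative $f_0$ with

$$\Delta=\frac{|f-f_0|}{Ff^\star}\le2,\qquad\int\Delta\,d\nu\le\frac{s\Lambda}N.$$

Put $\bar f=f_0+(2\Lambda)^{-1}Ff^\star\mathbf 1\{F>1/2\}$. Then $\int\bar f\le1+1/N$, and Markov's inequality gives

$$\Pr\Big\{\sum_n\log(\bar f/f^\star)(x_n)\ge s_1\Big\}\le e^{1-s_1}.\tag{7}$$

Let $r=(f-f_0)/\bar f$, so that $0<f/\bar f\le1+r$. Treating $F\le1/2$ and $F>1/2$ separately gives $|r|\le4\Lambda\Delta\min(F,1)\le8\Lambda$. Since $\int r\bar f=0$ and $|f^\star-\bar f|\le2Ff^\star$,

$$|\mathbb Er|\le\frac{8\Lambda^2s}N,\qquad\mathbb Er^2\le\frac{32\Lambda^3s}N.$$

Taylor's formula gives $(1+r)^\omega\le1+\omega r+\omega^2(9\Lambda)^{\omega-2}r^2$. Choosing $s$ to be a small multiple of $\Lambda^{-\omega-1}$ yields $\mathbb E(1+r)^\omega\le1+1/N$. Therefore

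$$\Pr\Big\{\sum_n\log(f/\bar f)(x_n)\ge s_2\Big\}\le e^{1-\omega s_2}.\tag{8}$$

Sum (7) over the representatives and (8) over $\mathcal F$. ∎

### 3.3 Counting Components

The maps $y\mapsto Gy+m(t)$, with $G$ invertible, act transitively on the components of degree $S$ and preserve the Fisher metric. Up to a constant, the volume element of this metric is Jeffreys' measure

$$J(d\phi)=v^{-H_S-2}\,dm\,d\Sigma.$$

As in [4], we use it to count distinguishable components. For $N^{-2}\le s\le1$,

$$J\{\phi:\|m\|+\|\Sigma\|^{1/2}\le KL,\ v\ge s\}\lessapprox s^{-H_S}.\tag{9}$$

Indeed, on this set $J\le s^{-H_S}dm\,d\Sigma/\det\Sigma$, and the eigenvalues $\lambda_i$ of $\Sigma$ lie in $[N^{-5},KL^2]$. In spectral coordinates, $d\Sigma/\det\Sigma$ is at most $L^K\prod_id\lambda_i/\lambda_i$ times Haar measure, which proves (9).

**Lemma 4** *For every $\kappa>0$, w.h.p.*

$$\ell(\theta)\le\sum_cH_c\log_+(1/v_c)+\kappa L\qquad\text{for all }\theta\in\Theta_N.$$

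**Proof 4** By Lemma 1 and its proof, it suffices to treat $\Gamma\cap B_N$. Let $\phi_0=(0,I)$. Choose a constant radius so small that, on the Fisher ball about $\phi_0$, the polynomial $Q=\log\{p(\cdot|\phi)/p(\cdot|\phi_0)\}$ satisfies $|Q|\le(1+|y|^2)/8$. Call a Fisher ball of this radius a *cell*.

By Lemma 2, all relevant components lie in the set (9) with $s=1/N$. Cover this set by cells centered at a maximal separated family of points $\psi$. The balls of half the radius are disjoint and have equal measure. By (9) and summation over dyadic values of $v$,

$$\sum_\psi\min(1,v(\psi))^{H_S}\lessapprox1.\tag{10}$$

Partition $\Gamma\cap B_N$ according to a tuple of cells $(\psi_1,\dots,\psi_C)$ containing its components. Let $\mathcal F$ be the class of densities in one part. In coordinates that standardize $\psi_c$, truncate the exponential series of $e^Q$ at order $i=\lceil2L\rceil$. The error is at most $2^{-i}e^{2|Q|}\le2^{-i}e^{(1+|y|^2)/4}$. Consequently, every $f\in\mathcal F$ satisfies

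$$|f-f^\star-g_f|\le R,\qquad\int R\le1/N,$$

where $R>0$ does not depend on $f$, and all $g_f$ lie in one linear space of dimension at most $L^K$.

Two elementary inequalities hold:

$$\Omega(f/f^\star-1)\le6h^2(f,f^\star),\qquad\Omega\Big(\sum_{j\le k}|F_j|\Big)\le k^2\sum_{j\le k}\Omega(F_j).$$

They give $\Omega(g_f/f^\star)\lessapprox1/N$. Among the $g_f$, choose a basis $g_1,g_2,\dots$ of their span whose determinant has maximal modulus. By Cramer's rule, every $g_f$ has coefficients in $[-1,1]$ in this basis. Thus $F=(R+\sum_j|g_j|)/f^\star$ is an envelope, and $N\Omega(F)\lessapprox1$ uniformly over the tuples.

Apply Lemma 3 with $s_2=\kappa L/3$ and $s_1=\sum_cH_c\log_+(1/v(\psi_c))+\kappa L/3$, and sum over the tuples. By (10), the first terms sum to at most $L^KN^{-\kappa/3}$. The second terms sum to at most $e|\Gamma|N^{-\omega\kappa/3}$, which tends to zero for a large constant $\omega$. Finally, $\log v$ varies by $O(1)$ on a cell. ∎

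## 4 The Threshold for FIC

FIC sums over assignments, so it behaves like an integral over parameters. The relevant measure is the complete-data Jeffreys prior

$$\pi(d\theta)=\prod_c\alpha_c^{-1/2}\,d\alpha\,\prod_cJ(d\phi_c).$$

Consider a component with $n$ assigned observations, and let $\Psi$ be the empirical second-moment matrix of $(1,t,\dots,t^S)$ over them. The Gaussian and inverse Wishart integrals show that the ratio of its $J$-integrated likelihood to its maximized likelihood is

$$(2\pi/n)^{D(S+1)/2}(2e/n)^{nD/2}\,\Gamma_D(n/2)\,(\det\Psi)^{-D/2}\asymp n^{-\mathcal D_S/2}(\det\Psi)^{-D/2}.$$

Here $\Gamma_D$ is the multivariate gamma function, and we used Stirling's formula. Including the Dirichlet integral gives, uniformly over the assignments in (2),

$$\int p(x^N,z|\theta)\,\pi(d\theta)\asymp p(x^N,z|\bar\theta)\,N^{-(C-1)/2}\prod_cn_c^{-\mathcal D_c/2}(\det\Psi_c)^{-D/2}.\tag{11}$$

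**Theorem 5** *Assume **A1** and **A2**. Let $\lambda=\max_{S\le S_{\max}}\lambda_S$, where*

$$\lambda_S=H_S(1-2\beta)-\frac{1-\beta}2.$$

*(a) If $\beta>\beta_{FIC}$, that is, $\lambda<0$, then w.h.p. $M^\star$ is the unique maximizer of FIC.*

*(b) If $\beta<\beta_{FIC}$, then w.h.p. every maximizer has $C_{\max}$ components. The maximum exceeds the value at $M^\star$ by $(C_{\max}-C^\star)\lambda\log N+o_P(\log N)$.*

**Proof 5** Let $M_{k,S}$ be $M^\star$ with $k$ additional components of degree $S$. We prove that $FIC(M)/L\to-\infty$ in probability if $M$ has no matching, and that otherwise

$$FIC(M)\le\Big\{-\frac{d^\star+e(M)}2+(C-C^\star)\max\Big(\lambda,-\frac\gamma2\Big)\Big\}L+o_P(L).\tag{12}$$

We also prove that, if $k=0$ or $\beta<1/2$,

$$FIC(M_{k,S})\ge\Big\{-\frac{d^\star}2+k\lambda_S\Big\}L-o_P(L).\tag{13}$$

A model $M\ne M^\star$ with a matching has $C>C^\star$ or $e(M)\ge1$, so these bounds give (a). For (b), take $k=C_{\max}-C^\star$ and the best $S$ in (13).

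*Upper bound.* Fix an assignment $z$ in (2). Let each $\phi_c$ range over the Fisher ball of radius $n_c^{-1/2}$ about $\bar\phi_c$. Let $|\alpha_c-n_c/N|\le\sqrt{n_c}/N$ for every component except a largest one. This set has $\pi$-measure of order $N^{-(C-1)/2}\prod_cn_c^{-\mathcal D_c/2}$, and it lies in $\Theta_N$ by Lemma 1(a).

On this set the complete-data log-likelihood is within $O(1)$ of its maximum. The weights lose at most $\sum_c(n_c-N\alpha_c)^2/(N\alpha_c)=O(1)$. In coordinates that standardize $\bar\phi_c$, component $c$ loses

$$\frac{n_c}2\big(\log\det\Sigma+\operatorname{tr}\Sigma^{-1}-D\big)+\frac12\sum_nz_{nc}\,m(t_n)^T\Sigma^{-1}m(t_n)=O(1).$$

Summing over $z$ gives $e^{FIC(M)}\lesssim\int_{\Theta_N}e^\ell\,d\pi$.

Now $\pi(\Theta_N)\le N^K$ and $\mathbb Ee^{\ell(\theta)}=1$. Lemma 1(b) and Markov's inequality therefore give, w.h.p.,

$$e^{FIC(M)}\lessapprox\pi(B_N)+e^{-L^2/6}.$$

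If $M$ has no matching, $B_N$ is empty by Lemma 2(c).

Otherwise, fix the matching in Lemma 2(c), together with the weights and parameters of the unmatched components. By (4), the remaining parameters lie in a set of diameter $O(\varepsilon)$. They have at least $d^\star+e(M)$ degrees of freedom and bounded prior density, so they contribute $O(\varepsilon^{d^\star+e(M)})$ to $\pi(B_N)$.

An unmatched component within $N^{-\gamma}$ of a true component contributes a factor $O(N^{-\gamma})$. By Lemma 2 and (9), any other unmatched component contributes at most

$$L^K\int_{\delta/(2N)\le\alpha\le N^{-\gamma}}\alpha^{-1/2}\big\{1+(N\alpha^2)^{-H_c}\big\}\,d\alpha\lessapprox N^{-\gamma/2}+N^{\lambda_{S_c}}.$$

This proves (12).

*Lower bound.* Put $s=L\delta^2/N$. Let $E$ be the set of mixtures $(1-\sum\alpha_c)f_\eta+\sum\alpha_cp_c$, with sums over the $k$ additional components, such that:

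- $\eta$ is a parameter of $M^\star$ within $1/(L\sqrt N)$ of $\theta^\star$;
- $2\delta\le N\alpha_c\le3\delta$ and $\|m_c\|\le1$;
- the least eigenvalue of $\Sigma_c$ lies in $[s^2,2s^2]$, and the others lie in $[\rho^2/2,\rho^2]$.

Spectral coordinates give

$$\pi(E)\gtrapprox N^{-d^\star/2}\big\{(\delta/N)^{1/2}s^{-H_S}\big\}^k\gtrapprox N^{-d^\star/2+k\lambda_S}.$$

By (5), $Nh^2(f_\theta,f^\star)\lesssim L^{-2}+\sum N\alpha_c^2/v_c\lesssim1/L$ on $E$. Hence the sample laws under $E$ approach the true sample law uniformly in total variation.

Call $z$ *good* if all $n_c\ge\delta$ and all $\det\Psi_c\ge1/K$. For a large constant $K$, the law of large numbers shows that the latent assignment is good w.h.p., uniformly on $E$. It follows that

$$\frac1{\pi(E)}\int_E\sum_{z\text{ good}}\frac{p(x^N,z|\theta)}{\prod_nf^\star(x_n)}\,\pi(d\theta)\longrightarrow1$$

in mean under the true law. By (11), the left side is at most $Ke^{FIC(M_{k,S})}/\pi(E)$. This proves (13). ∎

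## 5 The Threshold for FAB

### 5.1 Planting Thin Components

The lower bound $FIC_{LB}$ must commit to one parameter value, so we need to find a particular layer with a large gain. We plant a random layer and show that the planting cannot be detected. The use of many nearly orthogonal alternatives follows [3, 12]. The truncated second moment is a standard tool [16], and the transfer of properties from a planted law is familiar from [1].

**Lemma 6** *Fix $S$, $k$, $0<b<1/2$ and $0<\tau<H_S(1-2b)$, and put $a=N^{b-1}$. There is a finite family of components $p_u$ of degree $S$, with bounded means and $\|\Sigma\|\le2D\rho^2$, such that*

$$\frac{Na^2}2\int\frac{p_u^2}{f^\star}=\tau L\tag{14}$$

*and the following holds. Choose $u_1,\dots,u_k$ independently and uniformly, and then draw $N$ observations from*

$$f^\circ=\frac{f^\star+a\sum_ip_{u_i}}{1+ka}.$$

*The law of this sample is within $o(1)$ of the true sample law in total variation.*

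**Proof 6** Choose $\kappa>0$ and $\tau'$ with $\tau<\tau'<H_S(1-2b-\kappa)$. Let $u$ range over a grid $\mathcal U\subset[0,1]^{H_S}$ of mesh $N^{2b-1+\kappa}$, so that $N^{\tau'}/|\mathcal U|\to0$. Under $p_u$, let $Y=(Y',Y_D)$ with

$$Y'\sim\mathcal N(0,\rho^2I_{D-1}),\qquad Y_D\mid T,Y'\sim\mathcal N\big(u\cdot(1,T,\dots,T^S,Y'),\ \sigma_u^2\big).$$

By (5) and continuity, $\sigma_u$ can be chosen to satisfy (14), and then $\sigma_u\asymp\sigma:=Na^2/L$.

For $u\ne u'$, put $P=(u-u')\cdot(1,T,\dots,T^S,Y')$, where now $Y'\sim\mathcal N(0,\rho^2I/2)$. Then $(\mathbb EP^2)^{1/2}\gtrsim N^\kappa\sigma L$. Integrating out $y_D$ and applying F1 gives

$$\int p_up_{u'}\lesssim\frac{\Pr\{|P|\le\sigma L\}+1/N}\sigma\lesssim\frac{N^{-\kappa/(S+1)}}\sigma.$$

The Cauchy–Schwarz inequality and (5) now give, uniformly in $u\ne u'$,

$$Na^2\int\frac{p_up_{u'}}{f^\star}\le Na^2\Big(\int p_up_{u'}\int\frac{p_up_{u'}}{f^{\star2}}\Big)^{1/2}\longrightarrow0.\tag{15}$$

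We plant one component at a time. Before step $i$ the density $g$ satisfies $g\ge f^\star/(1+ka)$. After the step it is $g(1+w_u)$, where

$$w_u=\frac a{1+ia}\Big(\frac{p_u}g-1\Big).$$

By (5) and (14), $\sup|w_u|\lesssim LN^{-b}$ and $N\mathbb E_gw_u^2\le(2\tau+o(1))L$. Let $R_u=\prod_n(1+w_u(x_n))$. Under $g(1+w_u)$, the variable $\log R_u$ has mean at most $(\tau+o(1))L$ and variance $O(L)$. Therefore

$$Z=\frac1{|\mathcal U|}\sum_uR_u\mathbf 1\{R_u\le N^{\tau'}\}$$

satisfies $\mathbb E_gZ\to1$. By (15),

$$\mathbb E_gZ^2\le\frac{N^{\tau'}}{|\mathcal U|}+\max_{u\ne u'}\exp\big(N\mathbb E_gw_uw_{u'}\big)\le1+o(1).$$

Thus $Z\to1$ in mean. The untruncated average of the $R_u$ is at least $Z$ and has mean one, so it also tends to one in mean. Each of the $k$ steps therefore changes the sample law by $o(1)$, uniformly over the earlier choices. ∎

### 5.2 Consistency

**Theorem 7** *Assume **A1** and **A2**. Both conclusions of Theorem 5 hold for $FIC_{LB}$, with $\beta_{LB}$ in place of $\beta_{FIC}$ and with*

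$$\lambda_S=H_S(1-2\beta)-\frac{1+\beta\mathcal D_S}2.$$

**Proof 7** It suffices to prove the bounds stated at the start of Proof 5.

*Upper bound.* Let $q$ have sizes at least $\delta$. If $\theta(q)\notin B_N$, then $\mathcal G\le-L^2/5$ by Lemma 1. This covers all models without a matching.

If $\theta(q)\in B_N$, Lemma 2 shows that matched components have $n_c\asymp N$ and $v_c\asymp1$. Each unmatched component has

$$\log_+(1/v_c)\le(1-2\beta)_+L+O(\log L),$$

and it adds at least $(1+\beta\mathcal D_c)L/2$ to the penalty in (3). Lemma 4 gives (12).

*Lower bound.* For $k=0$, evaluate (3) at $(q^{\theta^\star},\theta^\star)$. For $k>0$, take $\beta<b<1/2$ in Lemma 6, and let $\theta^\circ$ be the parameter of $f^\circ$. We first sample from $f^\circ$.

The ratio $f^\circ/f^\star$ tends uniformly to one. Hence $\ell(\theta^\circ)$ has variance $O(L)$ and mean

$$(1+o(1))\frac{Na^2}2\Big\{\int\frac{(\sum_ip_{u_i})^2}{f^\star}-k^2\Big\}\ge(k\tau-o(1))L.$$

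Each size of $q^{\theta^\circ}$ has mean $N\alpha_c^\circ$ and variance at most $N\alpha_c^\circ$. So w.h.p. all sizes exceed $\delta$, and

$$\mathcal G(q^{\theta^\circ},\theta^\circ)\ge\Big\{-\frac{d^\star}2+k\Big(\tau-\frac{1+b\mathcal D_S}2\Big)-o(1)\Big\}L.\tag{16}$$

These statements are uniform over the planted components. Since $FIC_{LB}$ depends only on the sample, Lemma 6 transfers the resulting lower bound to the true law. Letting $\tau\uparrow H_S(1-2b)$ and $b\downarrow\beta$ proves (13). ∎

The proof also suggests a repair. Subtract $\sum_cH_c\log_+(1/v_c)$ from $\mathcal G(q,\theta(q))$. By Lemma 4, each unmatched component then loses at least $L/2-o(L)$, while the value at $q^{\theta^\star}$ changes by $O_P(1)$. The corrected criterion is thus consistent for every $\beta\in(0,1)$. For a thin component, the correction is the fraction $H_c/(H_c+2)$ of the Fisher determinant term that [10] discards as $O(1)$.

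### 5.3 Spurious Fixed Points

One might hope that the spurious solutions lie on the boundary $n_c=\delta$, where further FAB iterations would shrink and delete them. The next theorem shows that some of them do not.

**Theorem 8** *Assume **A1** and **A2** with $\beta<\beta_{LB}$. For some model with $C^\star+1$ components, w.h.p. the unconstrained objective $\mathcal G$ has a local maximizer whose sizes exceed $\delta$ and whose value exceeds $FIC_{LB}(M^\star)$. With the degrees held fixed, it is a fixed point of the V-step, the M-step and the thresholding step of [10].*

**Proof 8** Choose $S$, $b>\beta$ and $\tau$ with $(1+b\mathcal D_S)/2<\tau<H_S(1-2b)$. Use Lemma 6 with $k=1$, and sample from $f^\circ$. All estimates below are uniform over the planted component.

Write $f_\theta=(1-\alpha)f_\eta+\alpha p$, with planted values $(\theta^\star,\alpha^\circ,p^\circ)$. Put $r=\sqrt{L/N}$. Then $\alpha^\circ=o(r)$, and $\|\alpha^\circ p^\circ\|_2\asymp r$ by (14). Let $y^\circ$ be the response standardized by $p^\circ$. Let $\zeta$ consist of $(\eta-\theta^\star)/r$, the ratio $\alpha/\alpha^\circ$, and the parameters of $p$ expressed in $y^\circ$. Let $U$ be a closed ball in $\zeta$ of small fixed radius, centered at the planted value.

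*Expected loss on the boundary.* We have

$$f_\theta-f^\circ=\big\{(1-\alpha)f_\eta-(1-\alpha^\circ)f^\star\big\}+\big\{\alpha p-\alpha^\circ p^\circ\big\}.$$

By (4), the first term has $L^2$ norm at least $|\eta-\theta^\star|/K-o(r)$. By invariance, the norm of the second is $\|\alpha^\circ p^\circ\|_2$ times a fixed continuous function of $\zeta$, which vanishes only when $(\alpha,p)=(\alpha^\circ,p^\circ)$. The first term is uniformly $O(r)$ and the second has $L^1$ norm $o(r)$, so their inner product is $o(r^2)$.

Thus $\|f_\theta-f^\circ\|_2\gtrsim r$ on $\partial U$. The densities are uniformly bounded, so on $\partial U$

$$\mathbb E^\circ\{\ell(\theta)-\ell(\theta^\circ)\}\le-Nh^2(f_\theta,f^\circ)\le-L/K.$$

*Fluctuations.* Let $w=\alpha p/f_\theta\le1$. Every $\zeta$-derivative of $f_\theta$ of fixed positive order, divided by $f_\theta$, is bounded by

$$K\big\{r(1+|y|)^K+w(1+|y^\circ|)^K\big\}.$$

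A derivative of $\log f_\theta$ is a polynomial without constant term in these ratios, so it obeys a bound of the same form. Since $f^\circ/f_\theta^2\le Ke^{K|y|^2}$ and $\rho$ is small, its second moment is $O(r^2+\|\alpha p\|_2^2)=O(L/N)$.

Each such derivative of $\ell-\mathbb E^\circ\ell$ therefore has variance $O(L)$, uniformly on $U$. Sobolev's inequality on the fixed ball $U$ shows that the oscillation of $\ell-\mathbb E^\circ\ell$ is $O_P(\sqrt L)$. Hence, w.h.p.,

$$\max_{\partial U}\ell\le\ell(\theta^\circ)-L/K.\tag{17}$$

*An interior maximum.* Let $q^\circ=q^{\theta^\circ}$. In standardized coordinates, the weighted sufficient statistics of component $c$ have means equal to $N\alpha_c^\circ$ times their population values, and variances $O(N\alpha_c^\circ)$. So $\theta(q^\circ)$ tends to the center of $U$ in the coordinates $\zeta$.

Maximize $\mathcal G(q,\theta(q))$ over the compact set $\{q:\theta(q)\in U\}$. On this set all sizes exceed $\delta$ and the penalty varies by $O(1)$. By (17), w.h.p. every $q$ with $\theta(q)\in\partial U$ is worse than $q^\circ$. The maximizer $\hat q$ thus has $\theta(\hat q)$ in the interior of $U$. Consequently $(\hat q,\theta(\hat q))$ is an unconstrained local maximizer whose value satisfies (16).

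The existence of such a maximizer is a property of the sample, so Lemma 6 transfers it to the true law. Under that law, its value exceeds $FIC_{LB}(M^\star)=-d^\star L/2+o_P(L)$.

The M-step and the thresholding step clearly fix this point. The V-step maximizes a strictly concave minorant of $\mathcal G(\cdot,\theta(\hat q))$ that touches it at $\hat q$. The point $\hat q$ is a local maximizer of this minorant, and hence its unique maximizer. ∎

## 6 Examples

### 6.1 Polynomial Curve Mixtures

For $D=1$ we have $H_S=S+1$ and $\mathcal D_S=S+2$. Both ratios in (1) increase with $S$, so

$$\beta_{FIC}=\frac{2S_{\max}+1}{4S_{\max}+3},\qquad\beta_{LB}=\frac{2S_{\max}+1}{5S_{\max}+6}.$$

The threshold is set by the most flexible candidate curve, however simple the true curves are. For $S_{\max}=10$, as in [10], the exponents are $21/43$ and $3/8$.

As $S_{\max}$ grows, they increase to $1/2$ and $2/5$. Since $\mathcal D_S>H_S$ for all $D$ and $S$, these limits are the smallest exponents that work for every model class of Section 2.

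### 6.2 Gaussian Mixtures

For $S_{\max}=0$, formula (1) gives

$$\beta_{FIC}=\frac{2D-1}{4D-1},\qquad\beta_{LB}=\frac{4D-2}{D(D+11)}.$$

Table 1: Critical exponents for GMM.

| $D$ | 1 | 2 | 3 | 15 | $\to\infty$ |
|---|---|---|---|---|---|
| $\beta_{FIC}$ | 1/3 | 3/7 | 5/11 | 29/59 | 1/2 |
| $\beta_{LB}$ | 1/6 | 3/13 | 5/21 | 29/195 | 0 |

The lower bound needs the most pruning in dimension three. In high dimension the two criteria disagree for nearly all $\beta<1/2$. This does not contradict their asymptotic agreement in [10], which concerns their values divided by $N$.

For GMM, $\Psi_c=1$ in (11). FIC is then within $O(1)$ of the log marginal likelihood under $\pi$, restricted to assignments with sizes at least $\delta$ in the manner of [9, 21, 23]. Theorem 5 therefore applies to this exact Bayesian criterion as well. For this prior, a fixed minimum size makes the posterior proper, but order consistency has critical size $N^{1/3}$ already on the line.

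Both criteria are nonincreasing in $\delta$, and our lower bounds at $M^\star$ need only $\limsup\delta/N<\min_j\alpha_j^\star$. The consistency statements thus extend to all larger thresholds of this kind. In particular, they cover the choice $\delta=0.01N$ of [10], for both GMM and PCM, whenever the true weights exceed $0.01$.

## 7 Summary and Future Work

We have found the critical size thresholds for FIC and for the FAB lower bound in Gaussian and polynomial curve mixtures, with unrestricted parameters and with degree selection. Both are powers of $N$, and the lower bound needs strictly less pruning than the criterion that it approximates. Below its threshold, the FAB objective has spurious fixed points that outscore the true model.

Our results are asymptotic for fixed $D$, $S_{\max}$ and $C_{\max}$. They leave open the critical cases $\beta=\beta_{FIC}$ and $\beta=\beta_{LB}$, where lower-order terms decide the outcome. They also concern maximizers and fixed points only. How many random restarts FAB needs before it reaches a spurious fixed point remains an open question.
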